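# Small Divisors in RAT Selection: The Regret of Two Time-Shared Networks under Poisson Load

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station that shares airtime equally gives each user a physical-layer rate divided by an integer, the number of associated users. We ask what this integer does to the regret of learning which radio access technology (RAT) to use. We consider two RATs with unknown rested Markov rates, a fixed handover cost, and observed loads that evolve as infinite-server queues with known parameters. Regret is measured against the best load-based handover rule for the true mean rates. For every handover cost, we give a policy whose total regret is bounded for almost every pair of mean rates and is $o(\sqrt t)$ for every pair. Yet, already for Bernoulli rates, every policy exceeds any prescribed $o(\sqrt t)$ bound infinitely often on a dense $G_\delta$ set of means, and the optimal regret averaged over an interval of means is $\Theta(\ln t)$. With free handovers and Bernoulli rates, we determine the optimal regret at every instance, up to constants, among policies that satisfy a regularity condition. It is an explicit series in the continued fraction of the ratio of the means, and every upper growth exponent in $[0,1/2]$ occurs.**

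## I. Introduction

A device in a heterogeneous network (HetNet) may have to choose between a millimeter-wave (mmWave) link and a conventional one without knowing the statistics of either. Wang, Dutta, Buccapatnam and Chiang [1] model this choice as a rested Markovian bandit with handover costs, and obtain $O(\ln t)$ total regret against the best single RAT. In their throughput model, the physical-layer (PHY) rate of RAT $j$ is divided by its number of users $n_j$, which the device knows. Their theorem keeps $n_j$ fixed, while one of their experiments lets other users arrive and depart in a Poisson fashion. This suggests a question: *what is the optimal regret when the unknown rates are divided by observed, fluctuating integers?*

Two effects compete. The weaker RAT is sometimes the right choice, because the stronger one is crowded, so exploration comes for free. On the other hand, the user now has infinitely many comparisons to make. With free handovers, loads $(p,q)$ require a decision on whether the ratio of the mean rates exceeds $p/q$. The difficulty of learning therefore depends on how well that ratio is approximated by rationals.

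One might expect a handover cost to remove the second effect, since crowded RATs differ by little in throughput. We prove that it does not.

For two RATs under the load model of Section II, our contributions are the following.

- We give a Load-Aware Selection (LAS) policy (Section III-B). For every handover cost, its total regret is $o(\sqrt t)$ on every instance. With one mean rate fixed, the regret is bounded unless the other lies in a set of Hausdorff dimension zero (Theorem 1).
- We show that the mean rates at which the optimal rule changes are dense, whatever the handover cost. Hence, for Bernoulli rates, every policy comes arbitrarily close to $\sqrt t$ regret, infinitely often, on a topologically generic set of instances. The optimal averaged regret is $\Theta(\ln t)$ (Section III-C).
- For free handovers and Bernoulli rates, we find the optimal order of regret among regular policies at every instance and horizon. We also show that no policy has an exceptional set of smaller logarithmic dimension than LAS (Section III-D).
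- In the same setting, we compute the growth exponent of the regret from the continued fraction of the rate ratio (Section IV).

## II. System Model

### A. Rates, Loads and Handovers

There are two RATs, $j\in\{1,2\}$. Each has a hidden finite, irreducible, aperiodic Markov chain, such as the line-of-sight, non-line-of-sight and outage chain of [1]. Reversibility is not assumed. The chain makes one transition each time the RAT is used. The $k$th use yields a PHY rate $X_{j,k}\in[0,1]$, drawn afresh from a law that depends on the new state. The stationary mean rate is $\mu_j\in(0,1)$. The user knows nothing about these processes. By *Bernoulli rates* we mean the special case in which the $X_{j,k}$ are independent Bernoulli$(\mu_j)$ variables.

The load $n_j(t)\ge1$ is one plus the number of other users on RAT $j$. We model arrivals and departures by a discrete-time infinite-server queue. From one slot to the next, each other user stays with probability $r\in(0,1)$, and a Poisson number of new users with mean $(1-r)\lambda_j>0$ arrives. The chain $n(t)=(n_1(t),n_2(t))$ has a kernel $Q$ with positive entries. It starts in its stationary law

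$$w(n)=\prod_{j=1}^2 e^{-\lambda_j}\frac{\lambda_j^{\,n_j-1}}{(n_j-1)!}.$$

The two load processes and the two rate sequences are mutually independent.

In slot $t$ the user observes $n(t)$ and selects a RAT $\alpha(t)$. It receives the throughput $x(t)$, which is the next rate of that RAT divided by its load. We set $\alpha(0)=1$ and write $T^j(t)$ for the number of uses of RAT $j$ in slots $1,\dots,t$.

Each handover costs $c\ge0$. This covers the RAT-specific association and dissociation costs of [1]: handovers alternate in direction, so charging each one half of the round-trip cost changes the total by a bounded amount. The parameters $c,r,\lambda_1,\lambda_2$ are known.

### B. Online Learning and Regret under Changing Loads

When loads fluctuate, the best single RAT is a weak benchmark. We compare with an *oracle* that knows $\mu=(\mu_1,\mu_2)$, watches the loads and hands over optimally. Like the benchmark of [1], it does not track the hidden channel states. By Lemmas 1 and 2 in the Appendix, it gains linearly over the best single RAT. For Bernoulli rates, no policy beats its long-run rate by more than $2c$ in total.

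## III. Online Learning for Load-Aware RAT Selection

### A. Problem Formulation

For $\mu\in(0,1]^2$, the immediate advantage of RAT 1 is

$$f_\mu(n)=\frac{\mu_1}{n_1}-\frac{\mu_2}{n_2}.$$

Let $[\cdot]_c$ denote clipping to $[-c,c]$. Iterating $D\mapsto[f_\mu+QD]_c$ from the constant $-c$ gives a nondecreasing sequence. Its limit $D_\mu$ satisfies

$$D_\mu=[G_\mu]_c,\qquad G_\mu:=f_\mu+QD_\mu. \tag{1}$$

A *state* $z=(n,i)$ consists of the current loads and the RAT used in the previous slot. Its *gap* is

$$\gamma_{(n,1)}(\mu)=G_\mu(n)+c,\qquad \gamma_{(n,2)}(\mu)=G_\mu(n)-c .$$

The oracle selects RAT 1 if $\gamma_z(\mu)>0$, and RAT 2 otherwise. Lemma 2 verifies that this rule is optimal when rates are replaced by their means. Its net throughput per slot is

$$g(\mu)=\sum_n w(n)\Big[\frac{\mu_2}{n_2}+(G_\mu(n)-c)^+\Big].$$

The total regret of a policy is

$$R(t)=t\,g(\mu)-\mathbb E\sum_{s=1}^t\big[x(s)-c\,\mathbf 1\{\alpha(s)\ne\alpha(s-1)\}\big]. \tag{2}$$

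We call $\mu$ *resonant* if $\gamma_z(\mu)=0$ for some state $z$. For $c=0$, this means that $\mu_1/\mu_2$ is rational.

Put $L(n)=1/n_1+1/n_2$ if $c=0$, and $L(n)=n_1+n_2$ if $c>0$. Closeness to resonance is measured by the small-divisor series

$$B_t(\mu)=\sum_{z=(n,i):\ \gamma_z(\mu)\ne0} w(n)\min\Big\{t\,|\gamma_z(\mu)|,\ \frac{L(n)^2}{|\gamma_z(\mu)|}\Big\}. \tag{3}$$

### B. Network Selection Algorithm

LAS applies the oracle's rule to the estimates

$$\hat\mu_{j,k}=\frac{1+X_{j,1}+\dots+X_{j,k}}{1+k}\in(0,1].$$

> **Algorithm 1: Load-Aware Selection (LAS)**
>
> In each slot $t=1,2,\dots$:
> 1. Observe $n(t)$ and set $z=(n(t),\alpha(t-1))$.
> 2. If $\min_jT^j(t-1)<\sqrt t$, use a RAT with the fewest samples. Call this slot *forced*.
> 3. Otherwise, set $\hat\mu_j(t)=\hat\mu_{j,T^j(\lfloor t/2\rfloor)}$ for $j=1,2$. Use RAT 1 if $\gamma_z(\hat\mu(t))>0$, and RAT 2 if not.

Forced slots protect against a bad start, and their expected number is finite. Using only the first half of the data decouples the decision from the current channel state. For $c=0$, step 3 just compares $\hat\mu_1/n_1$ with $\hat\mu_2/n_2$. For $c>0$ it requires the solution of (1), whose computational cost we do not study.

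### C. Bounds on the Total Regret

Let $\mathcal H_d$ be the Hausdorff measure with gauge $\phi_d(x)=(\ln(1/x))^{-d}$, for $d>0$. An $\mathcal H_2$-null set has Hausdorff dimension zero, and in particular Lebesgue measure zero.

**Theorem 1.** *In the model of Section II, fix any $c\ge0$ and $\mu_2\in(0,1)$. For arbitrary Markov rates:*

*i) LAS satisfies $R(t)\le C(1+B_t(\mu))$, with $C$ independent of $t$. In particular, $R(t)=o(\sqrt t)$ for every $\mu_1$.*

*ii) There is a set $\mathcal N$ with $\mathcal H_2(\mathcal N)=0$ such that LAS has bounded regret whenever $\mu_1\notin\mathcal N$.*

*For Bernoulli rates:*

*iii) For every policy and every positive $\psi(t)=o(\sqrt t)$, the set of $\mu_1$ with $\limsup_t R(t)/\psi(t)=\infty$ is a dense $G_\delta$ subset of $(0,1)$.*

*iv) On every compact interval $I\subset(0,1)$ of positive length, $\int_I R(t)\,d\mu_1$ is $O(\ln t)$ for LAS and $\Omega(\ln t)$ for every policy.*

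*Proof (Sketch):* A large enough crowd lasts long enough to repay any handover, so both RATs are sampled at a linear rate. A mistake in state $z$ then has probability exponentially small in $t\gamma_z^2/L^2$, which gives (3). Each gap is strictly monotone in $\mu_1$, so it is small only on a short interval. This yields the upper bounds.

At distance $h$ from a resonance, any policy loses order $1/h$ by time $1/h^2$ on one of the two sides. The main step is to prove that resonances are dense when $c>0$. We show that, far out along the oracle's switching boundary, adding one user changes $G_\mu$ by less than any fixed change of $\mu_1$ does. Appendices A and B contain the full proof. ■

### D. Free Handovers and Continued Fractions

Let $c=0$ and $\rho=\mu_1/\mu_2$. If $\rho$ is irrational, with convergents $p_k/q_k$, define

$$\Sigma_t(\rho)=1+\sum_{k\ge1}w(p_k,q_k)\,q_{k+1}\min\Big\{1,\ \frac{t}{(q_kq_{k+1})^2}\Big\}. \tag{4}$$

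For rational $\rho$, put $\Sigma_t(\rho)=1$.

A lower bound at a single instance needs some restriction, since a policy could have that instance built in. Call a policy *regular* if, for every compact $K\subset(0,1)^2$, there is $b$ with the following property. For Bernoulli rates with $\mu\in K$, and given $n(t)=n$, the policy selects the better RAT with probability at least $1/2$ whenever

$$t\ge b,\qquad w(n)\ge t^{-2},\qquad |f_\mu(n)|\ge bL(n)/\sqrt t .$$

So a regular policy does no worse than a coin when the gap is statistically visible and the loads are not extremely rare.

**Theorem 2.** *Let $c=0$ and let the rates be Bernoulli.*

*i) LAS is regular and satisfies $R(t)\le C\,\Sigma_t(\rho)$. Every regular policy satisfies $1+R(t)\ge\Sigma_t(\rho)/C$. The constants may depend on the instance and the policy, but not on $t$.*

*ii) Some regular policy has bounded regret at $\mu$ if and only if $\rho$ is rational or*

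$$\sum_{k\ge1}\frac{\lambda_1^{p_k}\lambda_2^{q_k}}{(p_k-1)!\,(q_k-1)!}\;q_{k+1}<\infty. \tag{5}$$

*iii) Fix $\mu_2$. For every policy, regular or not, the set of $\mu_1$ with unbounded regret has infinite $\mathcal H_d$-measure for each $d<2$. The exponent $2$ in Theorem 1.ii is therefore optimal for $c=0$.*

*Proof (Sketch):* A change of measure shows that a regular policy errs at loads $n$ with constant probability until time $L(n)^2/f_\mu(n)^2$. By Legendre's theorem, only multiples of convergents can make (3) large. Part iii) combines a two-point bound with the mass transference principle. See Appendix C. ■

**Remark 1.** *Bounded regret does not conflict with the logarithmic lower bound of [2]. That bound concerns an arm that the benchmark never uses, and our oracle uses both RATs.*

## IV. Performance Evaluation

Theorem 2 lets us evaluate LAS analytically. In this section $c=0$ and the rates are Bernoulli.

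**Corollary 1.** *For irrational $\rho$, let $\omega=\limsup_k \frac{\ln q_{k+1}}{q_k\ln q_k}\in[0,\infty]$. Then LAS satisfies*

$$\chi:=\limsup_{t\to\infty}\frac{\ln(1+R(t))}{\ln t}=\frac12\Big(1-\frac{1+\rho}{\omega}\Big)^+,$$

*and no regular policy has a smaller exponent. Each $\chi\in[0,1/2]$ occurs on a dense set of ratios.*

*Proof:* Write $w_k=w(p_k,q_k)$. Stirling's formula gives $\ln(1/w_k)\sim(1+\rho)q_k\ln q_k$. At $t=(q_kq_{k+1})^2$ we have $\Sigma_t\ge w_kq_{k+1}$, which gives the lower bound on $\chi$.

For $0\le\theta\le1/2$, the inequality $\min\{1,x\}\le x^\theta$ gives $\Sigma_t\le1+t^\theta\sum_kw_kq_{k+1}^{1-2\theta}$. This series converges if $\theta=1/2$ or $(1-2\theta)\omega<1+\rho$, which gives the upper bound.

To realize $\chi<1/2$, continue any initial string of partial quotients by $a_{k+1}=\lceil w_k^{-1/(1-2\chi)}\rceil$. For $\chi=1/2$, use $a_{k+1}=\lceil w_k^{-k}\rceil$. ■

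| Rate ratio $\rho$ | Regret of LAS |
|---|---|
| Rational | Bounded |
| Irrational algebraic ($q_{k+1}\le q_k^{O(1)}$ by Liouville's inequality) | Bounded |
| $[0;2,a_2,a_3,\dots]$ with $a_{k+1}=q_k^{4q_k}$ | $\chi=(3-\rho)/8\approx0.313$ |
| $[0;2,a_2,a_3,\dots]$ with $a_{k+1}=q_k^{kq_k}$ | $\chi=1/2$ |

TABLE I: Regret for four kinds of rate ratio

The ratio in the third row differs from $256/513$ by less than $10^{-5000}$. High-order resonances thus matter only at horizons far beyond engineering use. At practical horizons, the relevant terms of (3) are those of the likely load pairs $(p,q)$. Each contributes a peak of order $w(p,q)/|q\rho-p|$ as $\rho$ approaches $p/q$. Our constants can also be very large when the oracle seldom uses one of the RATs.

## V. Related Work

**RAT Selection in HetNets:** The rested rates, handover costs and time-fair sharing come from [1]. Aryafar et al. [3] study loads created by strategic users, whereas ours are exogenous. Wang, Nazarathy and Taimre [4] study costly switching between channels with known statistics.

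**Multi-Armed Bandits:** With fixed loads, logarithmic regret is necessary [2]. It is attainable with switching costs [5], with Markov rewards [6], and with both [1]. Boone and Maillard [7] show that switching costs do not enter the leading constant of their lower bound for Bernoulli bandits.

It is known that side information can make exploration free [8], [9]. The bounded-regret theorems for linear contextual bandits [10], [11] and episodic linear Markov decision processes [12] assume a positive minimum gap, which our model lacks. The closest work is that of Goldenshluger and Zeevi [13]. For i.i.d. covariates without switching costs, they obtain bounded, logarithmic or polynomial minimax regret according to an assumed margin exponent. Our upper bound for $c=0$ uses the same mechanism. We assume no gap or margin condition, allow Markov covariates and switching costs, and find all three behaviors under a single covariate law. In opportunistic bandits [14], one load multiplies all arms, so it never changes their ranking.

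**Small Divisors and Proof Techniques:** Condition (5) resembles Brjuno's condition in dynamics [15], and the contrast between measure and category is classical for Liouville numbers [16]. We know of no earlier arithmetic criterion for bounded regret. The reduction of two-mode switching to a double-obstacle equation such as (1) is standard [17], as is the commutation identity (6) for infinite-server queues [18]. Lemma 4 adapts the usual two-point argument (see, for example, [19]).

## VI. Conclusion

For two time-shared RATs under infinite-server loads, total regret can be kept bounded for almost every pair of mean rates, whatever the handover cost. For Bernoulli rates, the optimal regret is nevertheless logarithmic on average, and no bound smaller than $o(\sqrt t)$ holds generically. With free handovers, the continued fraction of the rate ratio determines the optimal order among regular policies. We leave open an exact pointwise criterion for $c>0$ and the case of more than two RATs.

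## References

[1] M. Wang, A. Dutta, S. Buccapatnam, and M. Chiang, "Regret-minimizing exploration in HetNets with mmWave," in *Proc. IEEE SECON*, 2016.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[3] E. Aryafar, A. Keshavarz-Haddad, M. Wang, and M. Chiang, "RAT selection games in HetNets," in *Proc. IEEE INFOCOM*, 2013.

[4] J. Wang, Y. Nazarathy, and T. Taimre, "The value of information and efficient switching in channel selection," arXiv:2101.03888, 2021.

[5] R. Agrawal, M. Hegde, and D. Teneketzis, "Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[6] C. Tekin and M. Liu, "Online algorithms for the multi-armed bandit problem with Markovian rewards," in *Proc. Allerton*, 2010.

[7] V. Boone and O.-A. Maillard, "The regret lower bound for communicating Markov decision processes," arXiv:2501.13013, 2025.

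[8] C.-C. Wang, S. R. Kulkarni, and H. V. Poor, "Bandit problems with side observations," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[9] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Management Science*, vol. 67, 2021.

[10] B. Hao, T. Lattimore, and C. Szepesvári, "Adaptive exploration in linear contextual bandit," in *Proc. AISTATS*, 2020.

[11] M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta, "Leveraging good representations in linear contextual bandits," in *Proc. ICML*, 2021.

[12] M. Papini et al., "Reinforcement learning in linear MDPs: Constant regret and representation selection," in *Proc. NeurIPS*, 2021.

[13] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *Ann. Appl. Probab.*, vol. 19, 2009.

[14] H. Wu, X. Guo, and X. Liu, "Adaptive exploration-exploitation tradeoff for opportunistic bandits," in *Proc. ICML*, 2018.

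[15] A. D. Brjuno, "Analytical form of differential equations," *Trans. Moscow Math. Soc.*, vol. 25, 1971.

[16] J. C. Oxtoby, *Measure and Category*, 2nd ed. Springer, 1980.

[17] S. Hamadène and M. Jeanblanc, "On the starting and stopping problem: Application in reversible investments," *Math. Oper. Res.*, vol. 32, 2007.

[18] D. Chafaï, "Binomial-Poisson entropic inequalities and the M/M/∞ queue," *ESAIM Probab. Stat.*, vol. 10, 2006.

[19] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," in *Proc. COLT*, 2013.

[20] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press, 2009.

[21] A. Ya. Khinchin, *Continued Fractions*. Univ. of Chicago Press, 1964.

[22] V. Beresnevich and S. Velani, "A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures," *Ann. of Math.*, vol. 164, 2006.

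## Appendix

### A. Loads, Rates and the Oracle

Constants $C$ may change from line to line. They never depend on $t$ or $n$.

**Loads.** Let $e_1=(1,0)$ and $\nabla F(n)=F(n)-F(n+e_1)$. An additional user is still present one slot later with probability $r$, so for bounded $F$,

$$\nabla QF=rQ\nabla F. \tag{6}$$

The same holds in the second coordinate. Hence $Q$ preserves monotonicity in each coordinate.

Put $u(n)=1/n_1$ and $v(n)=1/(n_1(n_1+1))$. Started from $n(0)=n$, the load $n_1(s)$ dominates $1+\mathrm{Bin}(n_1-1,r^s)$. The inverse factorial moments of the binomial law give

$$Q^su\le r^{-s}u,\qquad Q^sv\le r^{-2s}v, \tag{7}$$

and likewise for $n_2$. By Stirling's formula,

$$\ln(1/w(n))\sim N\ln N\quad\text{as }N=n_1+n_2\to\infty. \tag{8}$$

The function $V(n)=n_1+n_2$ has finite sublevel sets and satisfies $QV\le rV+C$. Let $\tau_m$ be the first time $s\ge1$ at which $n(s)=m$. The geometric drift theorem for irreducible chains [20, Ch. 15] gives, for each fixed $m$, constants $\delta,C>0$ such that

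$$\mathbb E_n e^{\delta\tau_m}\le C\,(n_1+n_2). \tag{9}$$

**Rates.** Let $Y_k$ be the hidden chain of RAT $j$. Since it is finite, irreducible and aperiodic,

$$|\mathbb E[X_{j,k+l}\mid Y_k]-\mu_j|\le Ce^{-l/C}. \tag{10}$$

Put $F(y)=\sum_{l\ge1}(\mathbb E[X_{j,l}\mid Y_0=y]-\mu_j)$. Then $M_k=\sum_{l\le k}(X_{j,l}-\mu_j)+F(Y_k)-F(Y_0)$ is a martingale with bounded increments, and $(k+1)(\hat\mu_{j,k}-\mu_j)=M_k+O(1)$.

The maximal inequality for Hoeffding's exponential supermartingale gives $\mathbb P(\exists k\ge k_0:|M_k|\ge kx/2)\le2e^{-k_0x^2/C}$. Consequently

$$\mathbb P\Big(\sup_{k\ge k_0}|\hat\mu_{j,k}-\mu_j|\ge x\Big)\le Ce^{-k_0x^2/C}. \tag{11}$$

Here we may assume $x\le1$, so the case of bounded $k_0x$ is covered by enlarging $C$.

**Lemma 1.** *Let $K=[\underline\mu,1]^2$ with $0<\underline\mu<1$.*

*(a) $D_\mu(n)$ and $G_\mu(n)$ are nondecreasing in $\mu_1$ and $n_2$, and nonincreasing in $\mu_2$ and $n_1$. Moreover, $G_{\mu+he_1}(n)-G_\mu(n)\ge h/n_1$ for $h>0$.*

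*(b) $G_\mu(n)\to-c-\mu_2/n_2$ as $n_1\to\infty$, and $G_\mu(n)\to c+\mu_1/n_1$ as $n_2\to\infty$.*

*(c) There are loads $m^1,m^2$ and $\eta>0$ such that $G_\mu(m^1)\ge c+\eta$ and $G_\mu(m^2)\le-c-\eta$ for all $\mu\in K$.*

*(d) $|G_\mu(n)-G_{\mu'}(n)|\le CL(n)\|\mu-\mu'\|_\infty$ for $\mu,\mu'\in K$.*

*Proof:* (a) The monotonicity properties hold for $f_\mu$ and are preserved by the iteration that defines $D_\mu$. The last inequality then follows from (1).

(b) By (a), the limit $D_\infty(n_2)=\lim_{n_1\to\infty}D_\mu(n)$ exists. Let $Q_2$ be the kernel of the second load. Since $r>0$, the next value of the first load tends to infinity in probability with $n_1$. Bounded convergence gives

$$D_\infty=[-\mu_2/n_2+Q_2D_\infty]_c\le Q_2D_\infty .$$

The two outer terms have the same stationary mean, so equality holds everywhere. As $\mu_2/n_2>0$, this forces $Q_2D_\infty\equiv-c$, which proves the first limit. The second is proved in the same way.

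(c) Apply (b) at the corners $(\underline\mu,1)$ and $(1,\underline\mu)$, and use (a).

(d) For $c=0$ we have $G_\mu=f_\mu$. For $c>0$, both $D_\mu$ and $D_{\mu'}$ equal $c$ at $m^1$. The bounded function $F=|G_\mu-G_{\mu'}|$ therefore satisfies

$$F\le2\|\mu-\mu'\|_\infty+Q(\mathbf 1_{\{n\ne m^1\}}F).$$

Iterating gives $F(n)\le2\|\mu-\mu'\|_\infty\mathbb E_n\tau_{m^1}$. Now use (9). ■

Let $z(s)=(n(s),\alpha(s-1))$. Define the *loss* $\ell_s$ to be $|\gamma_{z(s)}(\mu)|$ if $\alpha(s)$ differs from the oracle's choice in state $z(s)$, and zero otherwise. Then $0\le\ell_s\le1+2c$. Put $\Lambda_t(\mu)=\sum_{s\le t}\mathbb E\ell_s$.

Let $\tilde R(t)$ be (2) with each rate replaced by its mean. For Bernoulli rates, $\tilde R=R$.

**Lemma 2.** *Every policy satisfies $|\tilde R(t)-\Lambda_t(\mu)|\le2c$.*

*Proof:* Write $y_s=\mathbf 1\{\alpha(s)=1\}$ and drop the subscript $\mu$. Consider the function $y\mapsto yG(n(s))-c|y-y_{s-1}|$ on $\{0,1\}$. Its value at $1$ minus its value at $0$ is $\gamma_{z(s)}$. Its maximum is $(G(n(s))-c)^++y_{s-1}D(n(s))$. Using $G=f+QD$, we obtain

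$$y_sf(n(s))-c|y_s-y_{s-1}|=(G(n(s))-c)^+-\ell_s+y_{s-1}D(n(s))-y_sQD(n(s)).$$

Add $\mu_2/n_2(s)$ to both sides and take expectations. Since $\mathbb E[y_sQD(n(s))]=\mathbb E[y_sD(n(s+1))]$, the last two terms telescope over $s$. Their total has absolute value at most $2c$. ■

**Lemma 3.** *For every $c\ge0$ and $\mu_2\in(0,1)$, the resonant values of $\mu_1$ are dense in $(0,1)$.*

*Proof:* For $c=0$ this is the density of the rationals. Let $c>0$, and suppose that an interval $[\mu_1^-,\mu_1^+]\subset(0,1)$ of length $\epsilon>0$ contains no resonance. By Lemma 1(d), the sets

$$S_+=\{G_\mu>c\},\qquad S_0=\{|G_\mu|<c\},\qquad S_-=\{G_\mu<-c\}$$

partition the loads in the same way for all $\mu_1$ in the interval.

Let $f,G,D$ refer to $\mu_1^+$, and let $G^-$ refer to $\mu_1^-$. Put $H=G-G^-\ge0$ and $Q_0F=Q(\mathbf 1_{S_0}F)$. By (1), $H=\epsilon u+Q_0H$. Therefore

$$H\ge\epsilon\sum_{s\ge0}Q_0^su\ge\epsilon u,\qquad Q_0H\le H. \tag{12}$$

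We will find $n\notin S_-$ such that $n+e_1\in S_-$ and $\nabla G(n)\le H(n)$. This gives

$$G^-(n)=G(n)-H(n)\le G(n+e_1)<-c,$$

so $n\in S_-$, a contradiction.

*Step 1: the effect of one more user.* By (6), $\nabla G=\mu_1^+v+rQ\nabla D$. Also $0\le\nabla D\le\nabla G$. Iterating and using (7),

$$\nabla G(n)\le\sum_{s\ge0}r^sQ^sv(n)\le\sum_{s\ge0}\min\{r^s,\ r^{-s}n_1^{-2}\}\le C_0u(n), \tag{13}$$

where $C_0=2/(1-r)$.

*Step 2: comparison with $H$.* By monotonicity, $\nabla D=0$ on $S_-$. Thus $\nabla D\le\mathbf 1_{S_0}\nabla G+C_0\mathbf 1_{S_+}u$, and

$$\nabla G\le\xi+rQ_0\nabla G,\qquad \xi:=v+rC_0Q(\mathbf 1_{S_+}u). \tag{14}$$

By (7), $\xi\le(1+C_0)u$. Iterating (14) indefinitely and using (12) gives $\nabla G\le C_1H$, with $C_1=(1+C_0)/\epsilon$.

Fix $k\ge1$ with $r^kC_1\le1/2$. Iterating (14) only $k$ times, and using $Q_0^kH\le H$, now gives

$$\nabla G\le\sum_{s<k}Q_0^s\xi+\tfrac12H .$$

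Since $H\ge\epsilon u$, it suffices to find a sequence of points $n\notin S_-$, with $n+e_1\in S_-$, along which

$$\sum_{s<k}Q_0^s\xi(n)=o(1/n_1). \tag{15}$$

*Step 3: distant boundary points.* For each $n_2$, Lemma 1(b) puts $(n_1,n_2)$ in $S_-$ for all large $n_1$. On $S_-$ we have $f<0$, because $QD\ge-c$. Hence $n_1>n_2\mu_1^+/\mu_2$ on $S_-$.

For large $n_2$ there is therefore a largest $n_1$ with $n=(n_1,n_2)\notin S_-$, and this $n_1$ tends to infinity with $n_2$. At these points, (13) gives $G(n)<-c+C_0/n_1$.

By (7), the term $v$ contributes $O(n_1^{-2})$ to (15). For the other term, start the loads at $n(0)=n$. Let $\sigma$ be the first time $s\ge1$ with $n(s)\notin S_0$, and let $A=\{\sigma\le k,\ n(\sigma)\in S_+\}$. Then

$$\sum_{s<k}Q_0^sQ(\mathbf 1_{S_+}u)(n)=\mathbb E_n[u(n(\sigma))\mathbf 1_A].$$

Since $D=G$ on $S_0$, equation (1) gives

$$G(n)=\mathbb E_n\Big[\sum_{0\le s<\sigma\wedge k}f(n(s))+D(n(\sigma\wedge k))\Big]\ge-o(1)-c+2c\,\mathbb P_n(A).$$

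The sum is $o(1)$ in mean by (7), because both loads tend to infinity. As $G(n)\le-c+o(1)$ and $c>0$, we conclude that $\mathbb P_n(A)\to0$.

Finally, $u^2\le2v$. The Cauchy–Schwarz inequality and (7) give

$$\mathbb E_n[u(n(\sigma))\mathbf 1_A]\le\big(2k\,r^{-2k}v(n)\,\mathbb P_n(A)\big)^{1/2}=o(1/n_1).$$

This proves (15). ■

**Lemma 4.** *Let the rates be Bernoulli and let $\mu\in(0,1)^2$ be resonant. There is $\kappa>0$ such that, for every policy, all $0<h\le\kappa$ and all $1\le t\le\kappa/h^2$,*

$$\Lambda_t(\mu+he_1)+\Lambda_t(\mu-he_1)\ge\kappa h(t-1).$$

*Proof:* Let $\gamma_z(\mu)=0$ with $z=(n,i)$. Take $m^i$ and $\eta$ from Lemma 1(c), for a box containing a neighborhood of $\mu$. Write $\ell_s^\pm$ for the losses under $\mu\pm he_1$, viewed as functions of the loads and actions.

Suppose that $n(s-1)=m^i$ and $n(s)=n$. This event has probability $\pi=w(m^i)Q(m^i,n)>0$. There are two cases.

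- If $\alpha(s-1)\ne i$, then $\ell^\pm_{s-1}\ge\eta$.
- If $\alpha(s-1)=i$, then $z(s)=z$. By Lemma 1(a), the two gaps at $z$ have opposite signs and size at least $h/n_1$.

For $h\le\eta$, both cases give

$$(\ell^+_{s-1}+\ell^+_s)+(\ell^-_{s-1}+\ell^-_s)\ge h/n_1 .$$

Given the load path, the two laws of the first $t$ slots have Kullback–Leibler divergence at most $Cth^2$. For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. Integrating the last display against the minimum of the two laws yields

$$\mathbb E^+(\ell^+_{s-1}+\ell^+_s)+\mathbb E^-(\ell^-_{s-1}+\ell^-_s)\ge\frac{\pi h}{2n_1}.$$

Sum over $2\le s\le t$, noting that each loss appears at most twice. Then take $\kappa\le\pi/(4n_1)$. ■

### B. Proof of Theorem 1

*Proof of 1.i:* Apply Lemma 1 with $\underline\mu\le\frac12\min_j\mu_j$.

At most $2\sqrt t+2$ of the first $t$ slots are forced. Moreover, $\min_jT^j(t)\ge\sqrt{t/2}$ for $t\ge16$. Otherwise every slot in $(t/2,t]$ would be forced, and the smaller count would reach $\lfloor t/4\rfloor\ge\sqrt{t/2}$.

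For a small constant $\beta>0$, let $\mathcal E_t$ be the event that both of the following hold:

- $\hat\mu(s)\in K$ for all $s\in(t/4,t]$;
- each of $m^1,m^2$ occurs at least $2\beta t$ times in each of the windows $(t/4,t/2]$ and $(t/2,t]$.

The first condition fails with probability at most $Ce^{-\sqrt t/C}$, by (11) and the lower bound on the counts. The second fails with probability at most $Ce^{-t/C}$, by (9) and a Chernoff bound for the sum of successive return times. Hence

$$\mathbb P(\mathcal E_t^c)\le Ce^{-\sqrt t/C}. \tag{16}$$

On $\mathcal E_t$, LAS uses RAT $j$ at every unforced occurrence of $m^j$ in the two windows. For large $t$, each RAT is thus used at least $\beta t$ times in each window, and slot $t$ is not forced.

On $\mathcal E_t$, a positive loss in slot $t$ and state $z=(n,i)$ requires $|\gamma_z(\hat\mu(t))-\gamma_z(\mu)|\ge|\gamma_z(\mu)|$. By Lemma 1(d), it then requires

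$$\max_j\ \sup_{k\ge\beta t}|\hat\mu_{j,k}-\mu_j|\ge\frac{|\gamma_z(\mu)|}{CL(n)} .$$

This event depends only on the rate sequences, so it is independent of $n(t)$. By (11), for large $t$ and every $z$,

$$\mathbb P(\mathcal E_t,\ z(t)=z,\ \ell_t>0)\le Cw(n)\exp\Big(-\frac{t\,\gamma_z(\mu)^2}{CL(n)^2}\Big). \tag{17}$$

Multiply by $|\gamma_z(\mu)|$ and sum over states and slots, using $\sum_{s=1}^te^{-sx}\le\min\{t,1/x\}$. Together with (16), this gives $\Lambda_t\le C(1+B_t)$.

It remains to pass from $\tilde R$ to $R$. Condition on the whole load path, and on the rates and hidden states up to slot $\lfloor t/2\rfloor$. These determine $\alpha(1),\dots,\alpha(t)$. They therefore determine the number $l$ of uses of RAT $\alpha(t)$ in $(t/2,t]$. By (10), the conditional mean of $x(t)$ differs from $\mu_{\alpha(t)}/n_{\alpha(t)}(t)$ by at most $Ce^{-l/C}$.

Since $l\ge\beta t$ on $\mathcal E_t$, these differences are summable in expectation. With Lemma 2 we obtain $|R(t)-\Lambda_t|\le C$, and so $R(t)\le C(1+B_t)$. For Bernoulli rates, all these constants are uniform over compact sets of $\mu$.

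Each term of (3) is bounded in $t$ and is at most $w(n)L(n)\sqrt t$. Since $\sum_nw(n)L(n)<\infty$, dominated convergence gives $B_t=o(\sqrt t)$.

*Proof of 1.ii:* Let $J_z=\{\mu_1:|\gamma_z(\mu)|<\sqrt{w(n)}\}$. By Lemma 1(a), this is an interval of length at most $2n_1\sqrt{w(n)}$. Let $\mathcal N$ be the set of points that lie in infinitely many $J_z$.

If $\mu_1\notin\mathcal N$, all but finitely many terms of (3) are at most $\sqrt{w(n)}L(n)^2$. This is summable, so $\sup_tB_t<\infty$.

Fewer than $2N$ states have $n_1+n_2=N$. By (8), for large $N_0$,

$$\sum_{z:\ n_1+n_2\ge N_0}\phi_2(|J_z|)\le C\sum_{N\ge N_0}\frac{N}{(N\ln N)^2}.$$

These intervals cover $\mathcal N$, and the right side tends to zero as $N_0\to\infty$. Hence $\mathcal H_2(\mathcal N)=0$.

*Proof of 1.iii:* For fixed $t$, the regret is continuous in $\mu_1$. Indeed, the expectation in (2) is a polynomial in $\mu$, and $g$ is continuous by Lemma 1(d). The sets

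$$O_k=\{\mu_1: R(t)>k\psi(t)\text{ for some }t\ge k\}$$

are therefore open.

Let $\mu_1$ be resonant, and take $h=\sqrt{\kappa/t}$ in Lemma 4. By Lemma 2, one of the points $\mu_1\pm h$ has

$$R(t)\ge\frac{\kappa^{3/2}(t-1)}{2\sqrt t}-2c .$$

For large $t$ this exceeds $k\psi(t)$. Every resonance thus lies in the closure of $O_k$, and $O_k$ is dense by Lemma 3. The set in 1.iii is $\bigcap_kO_k$, which is a dense $G_\delta$ by Baire's theorem.

*Proof of 1.iv:* By Lemma 1(a), the map $\mu_1\mapsto\gamma_z(\mu)$ sends Lebesgue measure to a measure with density at most $n_1$ on $[-1-2c,1+2c]$. The term of (3) for state $z$ therefore has integral at most

$$w(n)\,n_1L(n)^2\Big(1+\ln^+\frac{(1+2c)^2t}{L(n)^2}\Big).$$

Summing over $z$ and using 1.i gives $O(\ln t)$ for LAS.

For an arbitrary policy, choose a resonance $\mu_1$ in the interior of $I$ and a small $h_0>0$. For $\sqrt{\kappa/t}\le h\le h_0$, apply Lemma 4 at time $\lfloor\kappa/h^2\rfloor\le t$. Since $\Lambda_t$ is nondecreasing in $t$,

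$$\Lambda_t(\mu+he_1)+\Lambda_t(\mu-he_1)\ge\kappa^2/h-2\kappa h .$$

Integrate over $h$, and use $\Lambda_t\ge0$ on the rest of $I$. By Lemma 2, $\int_IR(t)\,d\mu_1\ge\frac{\kappa^2}{2}\ln t-C$. ■

### C. Proof of Theorem 2

Here $\gamma_{(n,i)}=f_\mu(n)$ and $R(t)=\Lambda_t\ge0$.

*Proof of 2.i and 2.ii:* Under the three conditions in the definition of regularity, (16) and (17) bound the conditional error probability of LAS by $Ct^2e^{-\sqrt t/C}+Ce^{-b^2/C}$. This is at most $1/2$ for large $b$, so LAS is regular.

Now take any regular policy, with constant $b$ for a compact neighborhood of $\mu$. Let $s_0\ge b$ be large. Suppose that

$$s\ge\max\{s_0,\ w(n)^{-1/2}\},\qquad 0<f_\mu(n)\le L(n)/\sqrt s .$$

The instance $\mu'=\mu+\frac{b+1}{\sqrt s}(-1,1)$ lies in the neighborhood and has $f_{\mu'}(n)\le-bL(n)/\sqrt s$.

Let $\pi$ and $\pi'$ be the probabilities of $\alpha(s)=2$ given $n(s)=n$, under $\mu$ and $\mu'$ respectively. Regularity gives $\pi'\ge1/2$. The conditional laws of the first $s$ slots have divergence at most $C(b+1)^2$, so data processing gives

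$$\pi'\ln(1/\pi)-\ln2\le C(b+1)^2 .$$

Hence $\pi\ge1/C$. The case $f_\mu(n)<0$ is symmetric. Summing over these slots and loads,

$$R(t)\ge\frac1C\sum_{n:\,f_\mu(n)\ne0}w(n)|f_\mu(n)|\Big(\min\Big\{t,\frac{L(n)^2}{f_\mu(n)^2}\Big\}-s_0-w(n)^{-1/2}-1\Big).$$

Since $\sum_n\sqrt{w(n)}<\infty$ and $R\ge0$, it follows that $1+R(t)\ge(1+B_t)/C$.

In view of Theorem 1.i, it remains to show that $1+B_t\asymp\Sigma_t(\rho)$. For $n=(p,q)$,

$$f_\mu(n)=\frac{\mu_2(q\rho-p)}{pq}.$$

If $\rho$ is rational, the nonzero values of $|q\rho-p|$ are bounded below, and $B_t=O(1)$.

Let $\rho$ be irrational. We use two classical facts [21]:

- $1/(2q_{k+1})<|q_k\rho-p_k|<1/q_{k+1}$;
- if $|q\rho-p|<1/(2q)$, then $(p,q)$ is an integer multiple of some $(p_k,q_k)$.

Pairs with $|q\rho-p|\ge1/(2q)$ contribute at most $C\sum_{p,q} w(p,q)pq^2<\infty$ to (3).

Replacing $(p,q)$ by $(lp,lq)$ divides the minimum in (3) by $l$. Moreover,

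$$\sum_{l\ge1}w(lp,lq)\le e^{\lambda_1+\lambda_2}w(p,q),$$

because $(lp-1)!\ge(p-1)!\,((l-1)p)!$, and similarly for $q$. All multiples of a convergent thus contribute at most a constant times the term of the convergent itself.

The convergent with $k=0$ contributes $O(1)$. For $k\ge1$ we have $p_k\asymp q_k$, so

$$L(p_k,q_k)\asymp\frac1{q_k},\qquad |f_\mu(p_k,q_k)|\asymp\frac1{q_k^2q_{k+1}} .$$

Substituting in (3) gives (4), which proves 2.i. Letting $t\to\infty$ gives 2.ii.

*Proof of 2.iii:* Fix a compact interval $I\subset(0,1)$ of positive length. Consider pairs $(p,q)$ with $x=\mu_2p/q\in I$ and $q$ large, and put $h=w(p,q)^2$.

Take any $\mu_1^+\in[x+h,x+2h]$ and $\mu_1^-\in[x-2h,x-h]$. At loads $(p,q)$, either action has losses in the two instances that sum to at least $h/p$. Let $t=\lfloor\kappa/h^2\rfloor$, where $\kappa>0$ is small and depends only on $I$. The total variation argument of Lemma 4 shows that the two regrets at time $t$ sum to at least

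$$\frac{t\,w(p,q)\,h}{2p}\ge\frac{\kappa}{4p\,w(p,q)} .$$

The two points were arbitrary. So throughout one of the two intervals, which we call $J_{p,q}$, the regret at time $t$ is at least half of this bound. By (8), the bound tends to infinity with $q$. Every point of $\limsup J_{p,q}$ therefore has unbounded regret.

We apply the mass transference principle [22] in the following form. Suppose that the radii $\delta_k$ of a sequence of intervals tend to zero. Suppose also that almost every point of $I$ lies in infinitely many of the concentric intervals of radii $\phi_d(\delta_k)$. Then the limsup of the original intervals has infinite $\mathcal H_d$-measure.

The interval $J_{p,q}$ has radius $h/2$, and its center is within $2h$ of $\mu_2p/q$. For $d<2$ and large $q$, (8) gives

$$\phi_d(h/2)\ge(Cq\ln q)^{-d}\ge q^{-2}+2h .$$

By Dirichlet's theorem, every $\mu_1$ in the interior of $I$ with $\mu_1/\mu_2$ irrational satisfies $|\mu_1-\mu_2p/q|<q^{-2}$ for infinitely many of our pairs. It thus lies in infinitely many of the enlarged intervals, and 2.iii follows. ■
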